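\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TT}{\tilde{T}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Ralt}{\bar{R}^{\mathrm{alt}}}

\title{The Exact Cost of Commitment in Social Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI agent can learn to cooperate with a socially intelligent population by imitating its members for a while and then committing to a fixed strategy. We determine the best altruistic regret that any learner can guarantee in this model. The answer is the value of a linear program that accounts for both tolerances $\epsilon$ and $\delta$, the amount of data, and the fraction $\beta$ of an episode that the population needs in order to cooperate. An agent that commits at a \emph{random} time attains this value in every game, and no learner does better in the worst case as the action set and the horizons grow. For $\beta\le 0.65$, ample data and small tolerances, the optimal regret tends to $1-(1-e^{-\beta})/\beta$. To first order it is $2\epsilon+2\delta+\beta/2$. This improves the bound of \c{C}elikok, Bandyopadhyay and Loftin for long episodes, and shows that their bound cannot hold for short ones.
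\end{abstract}

\noindent\textbf{Keywords:} Social Intelligence, Cooperation, Imitation Learning, No-Regret Learning, Optimal Stopping

\section{Introduction}

An assistant that joins a project of limited length must decide when to stop finding out what its user wants and start acting on it. Suppose that an editor, Bob, works with an AI assistant for ten weeks. With human colleagues he reveals his preferences gradually over the first five. If the assistant settles on a routine in the first week, it knows little about him. If it waits until the fifth, it knows what to do, but Bob may not go along with it. Judged over the whole project, the new routine looks no better to him than what he has already received, so he can ignore it without regret.

\citet{celikok2025}, following \citet{loftin2024}, model such collaborations as repeated games with private types. Members of a population have low regret over an episode of $T$ stages, and any two of them earn nearly the payoffs of an efficient equilibrium over the first $\TT$ stages. The main theorem of both papers concerns an agent that imitates $K$ recorded episodes for $\TT$ stages and then commits. With $N$ actions, type space $\Theta$ and $\beta=\TT/T$, it bounds the partner's expected shortfall, read per stage, by
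\begin{equation}\label{eq:old}
2\delta+(3-2\beta)\epsilon+\min\Big\{\TT,\ \frac{N^{2(\TT+1)}|\Theta|\TT^2\log K}{K}\Big\}.
\end{equation}

In this work we replace \eqref{eq:old} by the best possible bound under the same assumption. Theorem~\ref{thm:upper} gives the bound for all games and all finite horizons. Theorem~\ref{thm:lower} matches it for large $N$ and $\TT$, uniformly in $T$ and in the amount of data. One explicit case of the upper bound is
\begin{equation}\label{eq:new}
2\delta+2\epsilon+\Big(1-\frac{1-e^{-\beta}}{\beta}\Big)+\frac{|\Theta|\,N^{2T(1-e^{-\beta})}}{eK}.
\end{equation}
The term in parentheses is at most $\beta/2$, and $T(1-e^{-\beta})<\TT$. For $\beta\le\epsilon\le1/4$, therefore, \eqref{eq:new} improves both the limiting regret and the sample complexity in \eqref{eq:old}.

The term in parentheses is the cost of Bob's reluctance, and it is unavoidable. When $T=2\TT$, even an agent that knows the population exactly can be forced to suffer regret above $0.21$, however small $\epsilon$ and $\delta$ are. Thus \eqref{eq:old} is false without a restriction on $\beta$. Its proof sketch treats the partner as best-responding after the commitment, but a partner that has built up negative regret need not do so. Committing at a random time is the optimal remedy. With small tolerances and ample data, it secures a $1-1/e$ fraction of the partner's benchmark for every $\beta$, whereas committing at $\TT$ may secure only half.

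Several ingredients come from earlier work. The idea of imitating and then committing, and the use of handshakes in lower bounds, are from \citet{loftin2024}. Bounding imitation error by the mass of unseen states follows \citet{rajaraman2020}. Agents that follow a script and fall back on no-regret learning appear in \citet{monnot2017} and \citet{brown2023}. That past payoffs can delay a learner's response is central to \citet{braverman2018} and \citet{deng2019}. Randomizing a switching time to equalize an adversary's options is familiar from ski rental \citep{karlin1994}.

\section{Preliminaries}

Two agents, each with $N$ actions, play for $T$ stages. Each has a private type in a finite set $\Theta$. An agent of type $\theta$ who plays $a$ against $b$ receives $G(a,b;\theta)\in[0,1]$. We write $a_t$ and $b_t$ for the simultaneous actions of agents 1 and 2 at stage $t$, and $h_t$ for the history of the first $t$ stages. A strategy maps an agent's type, its own past actions and those of its opponent to a distribution over actions. Private randomization over strategies is equivalent to a single strategy of this form, by Kuhn's theorem. Logarithms are natural, and $x_+=\max\{x,0\}$.

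An agent's \emph{regret relative to} a set of actions is the largest total payoff that one of those actions would have earned against the opponent's realized play, minus the agent's own total payoff. \emph{External regret} is regret relative to all actions. Regret is subadditive over consecutive intervals of stages.

We use the following guarantee for exponential weights on $n$ actions, tuned for horizon $T$. Against any opponent, with probability at least $1-\delta'$, its regret on every initial segment of at most $T$ stages is at most
\begin{equation}\label{eq:hedge}
\sqrt{(T/2)\log n}+\sqrt{(T/2)\log(1/\delta')}.
\end{equation}
This is Theorem 2.2 and Lemma 4.1 of \citet{cesa2006}, with the maximal form of the Hoeffding--Azuma inequality.

\section{Social Intelligence}

We recall the model of \citet{celikok2025}. For a joint type $\bth=(\theta_1,\theta_2)$, a Nash equilibrium of the stage game is \emph{Pareto optimal} (a PONE) if no other Nash equilibrium is strictly better for both agents.

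\begin{definition}[Consistency and Compatibility]
A strategy is \emph{$(\delta,\epsilon,T)$-consistent} if, for every type and against every opponent strategy, its external regret after $T$ stages is at most $\epsilon T$ with probability at least $1-\delta$. Two strategies are \emph{$(\delta,\epsilon,\TT)$-compatible} if, for every joint type, the following holds with probability at least $1-\delta$: there is a PONE whose payoff to each agent exceeds that agent's average payoff over the first $\TT$ stages by at most $\epsilon$.
\end{definition}

A \emph{population} is a distribution $\rho$ over strategies, which we identify with the equivalent single strategy. We write $\pi^1,\pi^2$ for its behavior as agent 1 and agent 2. In \emph{self-play}, $\bth$ is drawn from a distribution $\mu$ and two independent members of $\rho$ play each other.

\begin{assumption}\label{asm}
For some $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\TT<T$, the population is $(\delta,\epsilon,T)$-consistent and is $(\delta,\epsilon,\TT)$-compatible with itself.
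\end{assumption}

Larger $\epsilon$ or $\delta$ would make \eqref{eq:old} vacuous. The AI observes the types and histories of $K$ independent self-play episodes. It then plays as agent 1 against a fresh partner from $\rho$, with $\bth\sim\mu$, and is told $\theta_1$ but not $\theta_2$.

\begin{definition}[Altruistic Regret]
Let $v^*(\bth)$ be the partner's lowest payoff in a PONE, and let $U=\frac1T\sum_{t\le T}G(b_t,a_t;\theta_2)$ be its average payoff. The altruistic regret per stage is $\Ralt=v^*(\bth)-U$.
\end{definition}

\subsection{Choosing When to Commit}

Suppose that the data allow the AI to imitate the population for $m$ stages, where $1\le m\le\TT$. Put $\alpha=m/T$ and $\beta=\TT/T$. We describe a run of self-play by the partner's benchmark $v$ and its stage payoffs $w$. With $\bar w=\frac1{\TT}\sum_{t\le\TT}w_t$, compatible runs lie in
\[
\mathcal W=\big\{(v,w)\in[0,1]\times[0,1]^{\TT}:\ \bar w\ge v-\epsilon\big\}.
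\]
Define
\[
W_t(w)=\frac1T\sum_{i\le t}w_i,\qquad
B_t(v)=\Big(\frac tT-\beta(1+\epsilon-v)\Big)_+,
\]
\[
Z_{s,t}(w)=\max\Big\{W_t(w),\ \frac{T-t+1}{T}\,w_s-\epsilon\Big\}.
\]
Here $W_t$ is the payoff collected by stage $t$, and $B_t$ is the least that a compatible run can have collected by then. The quantity $Z_{s,t}$ is what a partner with low regret must receive if the AI stops imitating after stage $t$ and repeats $a_s$ from then on. Since each $w_i\le1$,
\begin{equation}\label{eq:order}
0\le B_t(v)\le W_t(w)\le Z_{s,t}(w)\le1\qquad\text{for }(v,w)\in\mathcal W .
\end{equation}

\begin{definition}[Cost of Commitment]
Let $P_{s,t}(v,w)=(1-2\delta)Z_{s,t}(w)+\delta B_t(v)$. The cost of commitment is
\[
F=F(m,\TT,T,\epsilon,\delta)=\max_{(v,w)\in\mathcal W}\Big[v-\max_{1\le s\le t\le m}P_{s,t}(v,w)\Big].
\]
\end{definition}

Each $P_{s,t}$ is convex and piecewise linear, so $F$ is the value of a linear program. It does not depend on the game. For a distribution $\nu$ over the pairs $1\le s\le t\le m$, put
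\[
C_\nu(v)=\min_{w:\,(v,w)\in\mathcal W}\ \sum_{s,t}\nu_{s,t}P_{s,t}(v,w).
\]
The function $v-\sum\nu_{s,t}P_{s,t}(v,w)$ is continuous, linear in $\nu$ and concave in $(v,w)$, and both domains are compact and convex. By the minimax theorem there is a $\nu^*$ with
\begin{equation}\label{eq:minimax}
C_{\nu^*}(v)\ge v-F\qquad\text{for all }v\in[0,1].
\end{equation}

\subsection{Upper Bound for Social Cooperation}

\paragraph{Imitation learning.}
The AI imitates by \emph{copying}. At stage $t$ it finds the first recorded episode that has first type $\theta_1$ and begins with $h_{t-1}$, and plays the action that agent 1 took next in that episode. For the analysis, we extend the dataset to an infinite independent sequence of episodes.

\begin{lemma}\label{lem:copy}
Under copying from the infinite sequence, $(\bth,h_m)$ has the same distribution as in self-play. The probability that any of the first $m$ stages uses an episode beyond the $K$th is at most
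\[
\Delta=\frac{|\Theta|N^{2m-2}}{eK}.
\]
\end{lemma}

\begin{proof}
Read an episode as the string $\theta_1,a_1,b_1,a_2,b_2,\dots$. Fix a type $\theta_1$ and a history $h$ of length $n$ whose joint self-play probability $p(\theta_1,h)$ is positive. For $0\le i\le2n+1$, let $p_i$ be the probability that an episode agrees with $(\theta_1,h)$ in its first $i$ symbols, and let $I_i$ be the index of the first episode that does. Thus $I_0=1$.

Given $I_0,\dots,I_i$, episode $I_i$ is conditioned only on agreeing in $i$ symbols, and later episodes are unconditioned. So $I_{i+1}-I_i$ is zero with probability $p_{i+1}/p_i$, and is otherwise geometric with parameter $p_{i+1}$. In particular, these increments are independent.

Copying prescribes agent 1's actions along $h$ exactly when the increments belonging to $a_1,\dots,a_n$ all vanish. This event $A$ has probability $\prod_t\pi^1(a_t\mid\theta_1,h_{t-1})$. The live types and partner are independent of the data, so $(\bth,h)$ occurs with probability
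\[
\mu(\bth)\Pr(A)\prod_t\pi^2(b_t\mid\theta_2,h_{t-1}).
\]
This is its self-play probability. These probabilities sum to one, so copying is almost surely well defined and the first claim follows.

Now take $n=m-1$. Along $h$, the largest index used in the first $m$ stages is $I_{2n+1}$. Let $I'$ be one plus the sum of the increments that do not belong to $a_1,\dots,a_n$. Then $I'$ is independent of $A$, and $I'\le I_{2n+1}$ with equality on $A$. Hence
\[
\Pr(A,\ I_{2n+1}>K)=\Pr(A)\Pr(I'>K)\le\Pr(A)\,\big(1-p(\theta_1,h)\big)^K .
\]
The probability in the second claim is therefore at most $\sum_{\theta_1,h}p(\theta_1,h)(1-p(\theta_1,h))^K$. There are at most $|\Theta|N^{2m-2}$ terms, each at most $1/(eK)$.
\end{proof}

\paragraph{Random commitment strategy.}
Given $\nu$, the AI plays as follows.
\begin{enumerate}
\item Draw $(s,t)\sim\nu$.
\item Copy from the dataset in stages $1,\dots,t$, playing arbitrarily if no episode matches.
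\item Play $a_s$ in all remaining stages.
\end{enumerate}
The strategy uses neither the payoff matrices, nor $\mu$, nor the recorded types of agent 2.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, random commitment satisfies $\E[U]\ge\E[C_\nu(v^*(\bth))]-\Delta$ for every $\nu$. In particular, with $\nu=\nu^*$,
\[
\E\big[\Ralt\big]\le F(m,\TT,T,\epsilon,\delta)+\frac{|\Theta|N^{2m-2}}{eK}.
\]
\end{theorem}

\begin{proof}
Since $U\in[0,1]$, Lemma~\ref{lem:copy} lets us assume, at a cost of $\Delta$, that the AI follows $\pi^1$ in step 2. Fix $\bth$ and let $v=v^*(\bth)$. It suffices to show that $\E[U\mid\bth]\ge C_\nu(v)$. Put
\[
d=\sum_{s,t}\nu_{s,t}B_t(v),\qquad z=\min_{w:\,(v,w)\in\mathcal W}\sum_{s,t}\nu_{s,t}Z_{s,t}(w).
\]
Then $z\ge d$ by \eqref{eq:order}, and $C_\nu(v)=(1-2\delta)z+\delta d$.

Consider $\TT$ stages of self-play at $\bth$, and let $u_t=G(b_t,a_t;\theta_2)$. By compatibility, the event $\mathcal E=\{(v,u)\in\mathcal W\}$ has probability at least $1-\delta$. Let $\mathcal E_t=\{W_t(u)\ge B_t(v)\}$. This event is determined by $h_t$ and contains $\mathcal E$.

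\emph{A single commitment.} Suppose that agent 1 repeats $a_s$ after $h_t$. Let $\phi_{s,t}(h_t)$ be the conditional probability that the partner's final regret then exceeds $\epsilon T$. We always have $U\ge W_t(u)$. The action $a_s$ is played at least $T-t+1$ times, so the fixed reply $b_s$ would earn at least $(T-t+1)u_s$. Hence $U\ge Z_{s,t}(u)$ whenever the regret is at most $\epsilon T$. The conditional expectation of $U$ is therefore at least
\[
\mathbf 1_{\mathcal E_t}\big[B_t(v)+(1-\phi_{s,t})(Z_{s,t}(u)-B_t(v))\big].
\]
Define $Y_{s,t}=\nu_{s,t}\mathbf 1_{\mathcal E_t}(Z_{s,t}(u)-B_t(v))$, which is nonnegative. Averaging over $(s,t)$ and self-play gives
\begin{equation}\label{eq:avg}
\E[U\mid\bth]\ge(1-\delta)d+\E\sum_{s,t}Y_{s,t}(1-\phi_{s,t}).
\end{equation}
If $z=d$ we are done, so assume that $z>d$.

\emph{All commitments at once.} Order the pairs by $t$ and then by $s$. Let $Y'_{s,t}$ be the increments of the running sum of $Y$ capped at $z-d$. Then $0\le Y'_{s,t}\le Y_{s,t}$, and $Y'_{s,t}$ is determined by $h_t$. On $\mathcal E$ we have $\sum Y_{s,t}\ge z-d$, so
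\begin{equation}\label{eq:mass}
\E\sum_{s,t}Y'_{s,t}\ge(1-\delta)(z-d).
\end{equation}

Consider an opponent that privately draws $\xi$ uniformly from $[0,z-d]$ and follows $\pi^1$ with type $\theta_1$. At the first pair $(s,t)$, if any, at which the running sum of $Y'$ exceeds $\xi$, it starts to repeat $a_s$. This opponent depends on $\theta_2$, which is allowed because consistency holds for each type against every strategy. It commits with pair $(s,t)$ at history $h_t$ with probability $\Pr(h_t)Y'_{s,t}(h_t)/(z-d)$, where $\Pr(h_t)$ is the self-play probability. Consistency against this opponent gives
\begin{equation}\label{eq:fail}
\E\sum_{s,t}Y'_{s,t}\phi_{s,t}\le\delta(z-d).
\end{equation}
Replacing $Y$ by $Y'$ in \eqref{eq:avg} and applying \eqref{eq:mass} and \eqref{eq:fail}, we obtain
\[
\E[U\mid\bth]\ge(1-\delta)d+(1-2\delta)(z-d)=C_\nu(v).
\]
The regret bound follows from \eqref{eq:minimax}.
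\end{proof}

\subsection{Lower Bound for Social Cooperation}

A general learner can use the payoff matrices, adapt to what it sees, and experiment on its partner. We now show that none of this helps in the worst case.

\begin{theorem}\label{thm:lower}
For all $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\eta>0$ there is an $n_0$ with the following property. Let $N\ge n_0$, $T>\TT\ge n_0$, $1\le m\le\TT$ and $(v,w)\in\mathcal W$. Then there are a class of games with $N$ actions and at most $n_0$ types, and a product distribution $\mu$, such that:
\begin{enumerate}
\item $v^*(\bth)\ge v-\eta$ on the support of $\mu$;
\item for every learner using $K\le N^{2m}$ episodes, some population satisfying Assumption~\ref{asm} yields
\[
\E[U]\le\max_{1\le s\le t\le m}P_{s,t}(v,w)+\eta .
\]
\end{enumerate}
If $m=\TT$, a single population yields this bound against every strategy of the AI, and hence for every $K$.
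\end{theorem}

In the construction, the partner reveals one secret at a time, and each secret lets agent 1 deliver the next payoff level in $w$. Once agent 1 stops following along, the partner accepts only as much payoff as consistency forces on it.

\begin{proof}
Fix an integer $L$ with $\gamma=1/L\le\min\{\epsilon,\delta,\eta\}/15$, and let $q=3L^3+1$. Every requirement on $n_0$ below depends only on $L$. We take $n_0\ge L^2$ and put $k=\lceil\gamma\TT\rceil\le2\gamma\TT$. \emph{Block} $j$ consists of stages $(j-1)k+1,\dots,jk$. Blocks $1,\dots,L$ cover the first $\TT$ stages.

We use two payoff sequences. The first is $w^0=w$. The second is $w^1_t=T(B_t(v)-B_{t-1}(v))\in[0,1]$, for which $W_t(w^1)=B_t(v)$. Both have average at least $v-\epsilon$. Setting $w^i_s=0$ for $s\notin\{1,\dots,\TT\}$, define the levels
\[
\ell_{i,j}=\max\Big\{\gamma,\ \frac1k\sum_{s=(j-4)k+1}^{(j-3)k}w^i_s\Big\}\qquad(i\in\{0,1\},\ j\in[L]).
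\]
These are block averages delayed by three blocks. Let $v'=\max\{v-9\gamma,2\gamma\}$.

\paragraph{The games.}
The \emph{core actions} are $\mathsf{idle}$, $\mathsf{offer}(j,x)$ and $\mathsf{accept}(j,x)$, for $j\in[L]\cup\{*\}$ and $x\in[q]$. Let $n_c$ be their number and let $M=\lfloor N/n_c\rfloor$. An action is a core action together with a message in $[M]$. Messages do not affect payoffs. Any leftover actions are treated as copies of $(\mathsf{idle},1)$. For large $n_0$ we have $M\ge L$ and $M^{1+\gamma}\ge N$.

There is one \emph{helper} type. It earns $\epsilon$ for playing $\mathsf{offer}(*,x)$ against $\mathsf{accept}(*,x)$, for any $x$, and $0$ otherwise.

A \emph{client} type is a list of $2L+1$ \emph{secrets} in $[q]$: one secret $x_*$, and a pair $x_{0,j}\ne x_{1,j}$ for each $j\in[L]$. A client earns
\begin{itemize}
\item $\gamma$ for playing $\mathsf{idle}$ against anything;
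\item $\ell_{i,j}$ for playing $\mathsf{accept}(j,x_{i,j})$ against $\mathsf{offer}(j,x_{i,j})$;
\item $v'$ for playing $\mathsf{accept}(*,x_*)$ against $\mathsf{offer}(*,x_*)$;
\end{itemize}
and $0$ otherwise. Under $\mu$, agent 1 is the helper and agent 2 is a uniformly random client. The number of types depends only on $L$.

\paragraph{Their equilibria.}
For a client, $\mathsf{idle}$ strictly dominates every offer, and every acceptance that does not match one of its secrets. Two clients therefore both idle in every equilibrium, and each earns $\gamma$.

Between the helper and a client, $(\mathsf{offer}(*,x_*),\mathsf{accept}(*,x_*))$ is an equilibrium with payoffs $(\epsilon,v')$. It is a PONE, since the helper receives its maximum. If the client plays $\mathsf{accept}(*,x_*)$ with positive probability in an equilibrium, the helper must play $\mathsf{offer}(*,x_*)$, and the client must then accept because $v'>\gamma$. In all other equilibria the helper earns $0$, so they are not PONEs unless the client earns at least $v'$. Thus $v^*(\bth)=v'$ on the support of $\mu$, which proves the first claim.

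\paragraph{The population.}
The population consists of a single strategy, indexed by a function $\Phi$ that maps message transcripts of $m+2k-1$ stages to $[M]$. All messages are independent and uniform, with one exception. If $m+2k\le\TT$, then at stage $m+2k$ the helper sends a \emph{password}, namely $\Phi$ applied to both agents' earlier messages. If $m+2k>\TT$, there is no password and $\Phi$ plays no role.

The helper plays $\mathsf{offer}(j,x)$ if its opponent played $\mathsf{accept}(j,x)$ at the previous stage. Otherwise it idles.

A client following \emph{script $i$} plays $\mathsf{accept}(j,x_{i,j})$ throughout block $j$. The script ends with the first stage $\sigma$ at which the opponent's core action departs from the helper's rule or the password is wrong. If this does not happen in the first $\TT$ stages, then $\sigma=\TT$. At the start of an episode, the client privately draws one of three modes:
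\begin{itemize}
\item with probability $1-2\delta+\gamma$, it follows script 0 and then learns reluctantly;
\item with probability $\delta-\gamma$, it follows script 1 and then idles forever;
\item with probability $\delta$, it learns reluctantly from the first stage.
\end{itemize}

\emph{Reluctant learning} works as follows. Let $\mathcal S$ consist of $\mathsf{idle}$ and the acceptances played during the script, if any. Divide the remaining stages into at most $L$ epochs of at most $2\gamma T$ stages each. At the start of an epoch, the client computes its regret relative to $\mathcal S$ over the whole history. If this is at most $(\epsilon-4\gamma)T$, it idles for the epoch. Otherwise it runs a fresh copy of exponential weights on $\mathcal S$ for the epoch.

An \emph{alarm} occurs if an offer that matches one of the client's secrets, and whose acceptance is not in $\mathcal S$, has been made at least $\gamma T$ times. The client then switches permanently to a fresh copy of exponential weights on all core actions. Such an offer can be made at most once during the script, so an alarm can only come later.

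\paragraph{The population is compatible.}
The helper's payoffs are at most $\epsilon$, as are the equilibrium payoffs of two clients. So only a client facing the helper needs checking, and the argument is the same in either seat. With probability $1-\delta$ the client follows a script $i$ for $\TT$ stages. It then earns $\ell_{i,j}$ at every stage of block $j$ except the first. Its total is at least
\[
\sum_{s\le\TT}w^i_s-4k-L\ \ge\ \TT(v-\epsilon-9\gamma).
\]
The total is also nonnegative and $2\gamma\le\epsilon$, so the client's average is at least $v'-\epsilon$.

\paragraph{The population is consistent.}
The helper's regret never exceeds $\epsilon T$. Consider a client in the first or third mode, against any opponent. It makes at most $L+1$ runs of exponential weights. By \eqref{eq:hedge}, for large $n_0$, with probability at least $1-\gamma$ each run has regret at most $\gamma^2T$ on all its initial segments. On this event the runs together add at most $2\gamma T$ to the regret.

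During the script, the client best-responds except at the first stage of a block and possibly at stage $\sigma$. Its regret when reluctant learning begins is thus at most $L+1\le(\epsilon-2\gamma)T$. Throughout an idle epoch, its regret relative to $\mathcal S$ is at most $(\epsilon-2\gamma)T$. Up to the alarm, or to the end if there is none, each core action outside $\mathcal S$ would have earned at most $\gamma T+1\le(\epsilon-2\gamma)T$. By subadditivity, the final external regret is at most $\epsilon T$.

Including the second mode, the failure probability is at most $\gamma+(\delta-\gamma)=\delta$. So Assumption~\ref{asm} holds for every $\Phi$.

\paragraph{The AI rarely finds the password.}
Fix a learner, which may know everything except $\Phi$ and the partner's private information. Draw $\Phi$ uniformly at random, and suppose that $m+2k\le\TT$.

The recorded message transcripts of the first $m+k$ stages are independent and uniform over $M^{2(m+k)}\ge N^{2m}\ge K$ possibilities. The number $X$ of episodes with a given transcript is binomial with mean at most 1, so $\E[e^X]\le e^{e-1}$. By Jensen's inequality, the largest such number has expectation at most
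\[
\log\big(M^{2(m+k)}e^{e-1}\big)\le2\TT\log M+2 .
\]
Whatever messages the AI sends, the client's next $k-1$ messages agree with those of a given episode with probability $M^{1-k}$. If the live transcript of $m+2k-1$ stages is not in the data, its image under $\Phi$ is uniform given everything the AI has seen. In each mode, the AI therefore sends the right password with probability at most
\[
(2\TT\log M+2)M^{1-k}+1/M\le2\gamma ,
\]
for large $n_0$. Whether or not there is a password, it follows that $\sigma\le m+2k$ with probability at least $1-2\gamma$ in each of the first two modes.

\paragraph{The AI rarely raises an alarm.}
Consider a client that ignores alarms. It behaves like the real client up to the first alarm. Given its mode, its play depends on its type only through the secrets that it shows in its script. Conditional on the mode, the data and the complete history, each other secret is therefore uniform over at least $q-1$ values. At most $L$ offers are made $\gamma T$ times or more. So in the first and third modes, an alarm has probability at most $(2L+1)L/(q-1)\le\gamma$.

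\paragraph{The partner's payoff.}
In the third mode without an alarm, $U=\gamma$. In the other modes put $\tau=\min\{\sigma,m\}$, and suppose that $\sigma\le m+2k$ and that there is no alarm.

Every block $j$ begun by stage $\sigma$ satisfies $(j-3)k<\sigma-2k\le\tau$. Hence $\ell_{i,j}\le\gamma+\max_{s\le\tau}w^i_s$ for these blocks, and script $i$ pays at most $TW_\tau(w^i)+\gamma\sigma$ in total. In the second mode this gives $U\le B_\tau(v)+\gamma$. In the first mode it gives $U\le W_\tau(w)+\gamma$ if every epoch is idle.

Otherwise, let $H$ be the largest total that an action in $\mathcal S$ would earn over the whole episode. At the start of the last epoch that is not idle, the client has earned less than $H-(\epsilon-4\gamma)T$. It earns at most $2\gamma T$ in that epoch and at most $\gamma T$ afterwards, so $U\le H/T-\epsilon+7\gamma$. Each offer is made at most $k+1$ times up to stage $\sigma$, and at most $T-\sigma$ times afterwards. Thus
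\[
H\le(T-\tau+1)\max_{s\le\tau}w_s+4\gamma T .
\]
In both cases, the first mode gives $U\le\max_{s\le\tau}Z_{s,\tau}(w)+11\gamma$.

Both scripts show the AI independent uniform secrets and uniform messages, so $\tau$ has the same distribution in the first two modes. Taking $\tau$ with this distribution, adding the exceptional probabilities and averaging over the modes, we obtain
\begin{equation}\label{eq:final}
\E[U]\le\E\Big[(1-2\delta)\max_{s\le\tau}Z_{s,\tau}(w)+\delta B_\tau(v)\Big]+15\gamma
\le\E\Big[\max_{s\le\tau}P_{s,\tau}(v,w)\Big]+\eta .
\end{equation}
Since $\tau\le m$, the second claim holds on average over $\Phi$, and hence for some $\Phi$. If $m=\TT$, there is no password and the bound on $K$ was never used.
\end{proof}

Together, the two theorems identify the best possible guarantee. For a class of games and a distribution $\mu$, take the infimum over learners with $K=N^{2m}$ episodes of the supremum of $\E[\Ralt]$ over populations satisfying Assumption~\ref{asm}. Let $R^*$ be the supremum of this quantity over all $\mu$ and all classes with $N$ actions and at most $N$ types.

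\begin{corollary}\label{cor:exact}
For fixed $\epsilon$ and $\delta$, we have $R^*-F(m,\TT,T,\epsilon,\delta)\to0$ as $\min\{N,\TT\}\to\infty$, uniformly in $m$ and $T$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives $R^*\le F+1/(eN)$. Theorem~\ref{thm:lower}, applied to a maximizer in the definition of $F$, gives $R^*\ge F-2\eta$ once $N,\TT\ge n_0$.
\end{proof}

\subsection{Explicit Bounds}

When the tolerances are small, the linear program has a closed form. For $0<\alpha\le\beta<1$, define
\[
f(\alpha,\beta)=
\begin{cases}
1-\alpha/\beta, & \alpha\le1-e^{-\beta},\\[2pt]
1-(1-e^{-\beta})/\beta, & 1-e^{-\beta}<\alpha\le1-\beta e^{-\beta},\\[2pt]
1-\alpha/\beta+c_\alpha(1-\beta)/\beta, & \alpha>1-\beta e^{-\beta},
\end{cases}
\]
where $c_\alpha$ is the root of $c\log(1/c)=1-\alpha$ in $(1/e,1)$.

\begin{proposition}\label{prop:closed}
We have $f(\alpha,\beta)-1/\TT\le F\le f(\alpha,\beta)+2\epsilon+2\delta$.
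\end{proposition}

\begin{proof}
Let $F^0$ and $Z^0$ denote $F$ and $Z$ at $\epsilon=\delta=0$. By \eqref{eq:order}, on $\mathcal W$ we have
\[
Z^0_{s,t}-\epsilon-2\delta\le P_{s,t}\le Z^0_{s,t}.
\]
The constraint on $v$ is relaxed by $\epsilon$, so $F^0\le F\le F^0+2\epsilon+2\delta$.

For $c\in[0,1]$, all the $Z^0_{s,t}(w)$ are at most $c$ exactly when $W_m(w)\le c$ and $w_t\le cT/(T-t+1)$ for all $t\le m$. To maximize $v=\bar w$ under these constraints, set $w_t=1$ for $t>m$ and make $W_m$ as large as possible. This gives
\[
F^0=1-\frac\alpha\beta+\max_{c\in[0,1]}\Big[\frac{\min\{c,\hat J(c)\}}{\beta}-c\Big],
\]
where $\hat J(c)$ is the left Riemann sum, with mesh $1/T$, of
\[
J(c)=\int_0^\alpha\min\Big\{1,\frac c{1-x}\Big\}dx=
\begin{cases}
c\log\frac1{1-\alpha}, & c\le1-\alpha,\\
c\log\frac1c+c+\alpha-1, & c\ge1-\alpha .
\end{cases}
\]
The integrand is nondecreasing and lies in $[0,1]$, so $J-1/T\le\hat J\le J$. Replacing $\hat J$ by $J$ thus increases the value by at most $1/\TT$. It remains to show that the resulting value is $f$.

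If $\alpha\le1-e^{-\beta}$, then $J(c)\le\beta c$ for all $c$, and $c=0$ is optimal. Otherwise the concave function $J(c)/\beta-c$ peaks at $c=e^{-\beta}$. At that point, $J(c)\le c$ holds exactly when $\alpha\le1-\beta e^{-\beta}$, which gives the second case. In the third case, $c_\alpha>e^{-\beta}$ and $J(c_\alpha)=c_\alpha$. The function $c/\beta-c$ is increasing, and $J(c)/\beta-c$ is decreasing beyond $c_\alpha$, so $c_\alpha$ is optimal.
\end{proof}

As the data exponent grows, the optimal regret first falls linearly and then reaches a plateau. It falls again only if $\beta(1+e^{-\beta})>1$, which requires $\beta>0.65$. A simple rule attains the plateau.

\begin{corollary}\label{cor:explicit}
Draw $\xi$ uniformly from $(0,1]$, and use random commitment with $s=t=\lceil T(1-e^{-\beta\xi})\rceil$. Then $\E[\Ralt]$ is at most \eqref{eq:new}. Conversely, if $\epsilon+\beta\le1/2$, then for every $m$,
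\[
F\ge2\epsilon+2\delta+\frac\beta2-2(\epsilon+\delta+\beta)^2-\frac1{2T}.
\]
\end{corollary}

\begin{proof}
The variable $X=1-e^{-\beta\xi}$ has density $1/(\beta(1-x))$ on $(0,1-e^{-\beta}]$, and $(T-t+1)/T\ge1-X$. For $(v,w)\in\mathcal W$, therefore,
\[
\E[Z_{t,t}(w)]\ge\frac1\beta\int_0^{1-e^{-\beta}}w_{\lceil Tx\rceil}\,dx-\epsilon
\ge\bar w-\Big(1-\frac{1-e^{-\beta}}\beta\Big)-\epsilon .
\]
Now use $P_{t,t}\ge Z_{t,t}-2\delta$ and $\bar w\ge v-\epsilon$, and apply Theorem~\ref{thm:upper} with $m=\lceil T(1-e^{-\beta})\rceil\le\TT$.

For the converse, put $y=1-\epsilon-\beta$ and $w_t=yT/(T-t+1)\le1-\epsilon$, and let $v=\bar w+\epsilon$. Then $\bar w\ge y(1+\beta/2)-1/(2T)$. Also $Z_{s,t}\le\max\{\beta,y-\epsilon\}=y-\epsilon$ and $B_t\le\beta$. Hence
\[
F\ge2\epsilon+\frac{y\beta}2+2\delta(y-\epsilon)-\delta\beta-\frac1{2T},
\]
and substituting for $y$ gives the claim.
\end{proof}

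The same ideas give the optimal multiplicative guarantee.

\begin{corollary}\label{cor:ratio}
For $m=\TT$ and every $\beta$, some random commitment strategy achieves
\[
\E[U]\ge(1-1/e)\,\E[v^*(\bth)]-2\epsilon-2\delta-\Delta .
\]
No learner achieves this for all games and parameters with a larger constant in place of $1-1/e$.
\end{corollary}

\begin{proof}
If $\beta\ge1-1/e$, take $s=t=\TT$, so that $Z_{s,t}\ge\beta\bar w$. Otherwise let $\lambda=\log\frac1{1-\beta}$, draw $X$ with density $1/(\lambda(1-x))$ on $(0,\beta]$, and take $s=t=\lceil TX\rceil$. Then $\E[Z_{t,t}]\ge(\beta/\lambda)\bar w-\epsilon$. The ratio $\beta/\lambda$ decreases in $\beta$, so it is at least $1-1/e$. In both cases, Theorem~\ref{thm:upper} gives the bound.

For optimality, let $T\to\infty$ with $\beta$ tending to $1-1/e$ from below. Take $w_t=e^{-1}T/(T-t+1)$ and $v=\bar w$. Every $P_{s,t}$ is at most $e^{-1}$, while $v\to e^{-1}/(1-1/e)$. Apply Theorem~\ref{thm:lower} with $m=\TT$, with $\epsilon,\delta,\eta$ small and $K$ large.
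\end{proof}

\paragraph{Comparison with committing at $\TT$.}
Take $m=\TT$, $v=1$ and $w\equiv1$ in the proof of Theorem~\ref{thm:lower}. An AI that imitates perfectly for $\TT$ stages has $\tau=\TT$. By \eqref{eq:final}, its partner receives at most $\max\{\beta,1-\beta\}+1/T+\eta$, whatever the AI does afterwards. Its regret is thus at least $\min\{\beta,1-\beta\}-1/T-2\eta$. For small $\beta$ and negligible tolerances this is about twice the optimum, and at $\beta=1/2$ it is about half of the benchmark.

Changing the strategy does not rescue \eqref{eq:old}. For $T=2\TT$ and $\epsilon=\delta=0.01$, that bound tends to $0.04$ as $K\to\infty$. However, $f(1/2,1/2)=2e^{-1/2}-1>0.213$. For large $N$ and $\TT$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:closed} give a population against which every strategy has $\E[\Ralt]>0.21$.

\section{Conclusion}

Consistency and compatibility guarantee a definite amount of cooperation to an outsider, and we have computed that amount for all tolerances in Assumption~\ref{asm}, all ratios of the two horizons, and all data exponents. It is attained by copying recorded behavior and, at a random time, settling on an action already played. Committing late is costly because a no-regret partner can spend the credit it has built up, and more data cannot remove this cost.

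The upper bound holds for every number of actions. The matching lower bound needs a large action set, as is natural when actions are utterances. The exact worst-case regret for a fixed small $N$ at a constant ratio $\TT/T$ is not determined here.

\end{document}
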